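\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\cU{\mathcal{U}}
\def\one{\mathbf{1}}
\def\BMO{\mathrm{BMO}}
\def\spr{\mathrm{sp}}
\def\hb{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof. }}

\title{Critical Integrability of Equilibria in Aligned Scalar Time-Inconsistent Linear-Quadratic Games with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an $N$-player time-inconsistent stochastic linear-quadratic game with a scalar state, controlled volatility and bounded random coefficients. We assume nonnegative cost weights, uniformly positive control and terminal weights, comparable state weights, a drift aligned with the volatility, and a commutation condition that is automatic for one Brownian motion. On every horizon, the homogeneous game has an equilibrium in linear feedback form with a finite moment of order greater than $1+1/N$, although its cost may be infinite. The order exceeds $1+1/(1+r)$ if the players' state weights have dispersion at most $r<1$. Both exponents are sharp. The inhomogeneous game has exactly one square-integrable equilibrium if $r=0$, or if the coefficients are functions of a nondegenerate diffusion. For every $r>0$ there are games with no square-integrable equilibrium and games with infinitely many. These examples also apply to classical open-loop Nash equilibria.
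\end{abstract}

\section{Introduction}

When a cost contains a variance or depends on the current state, a plan that is best today need not be best tomorrow. Following Strotz \cite{Strotz}, one then looks for a plan that no future self wishes to alter. Continuous-time versions of this idea were developed by Ekeland and Lazrak \cite{EL} and by Bj\"ork, Murgoci and Zhou \cite{BMZ}, among others. Hu, Jin and Zhou \cite{HJZ,HJZ2} introduced open-loop equilibria for stochastic linear-quadratic (LQ) control and characterized them by a flow of forward-backward stochastic differential equations (FBSDEs). They solved this flow for scalar problems with deterministic coefficients, under structural conditions, and for a mean-variance problem in a complete market with a random risk premium.

Zhou and Zong \cite{ZZ} extended the model to two players who steer the same state. They constructed a unique equilibrium when the state is scalar, the coefficients are deterministic, the drift satisfies the alignment condition $B=\lambda D'C$, and further inequalities hold. They left unique solvability with random coefficients open, even for a scalar state. Other equilibrium notions for time-inconsistent games are studied in \cite{LP,PR}.

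This question is difficult even without time inconsistency. A single controller with uniformly convex cost has a unique square-integrable optimum, and the associated stochastic Riccati equation is solvable (Bismut \cite{Bismut}, Kohlmann and Tang \cite{KT}, Tang \cite{Tang}). For nonzero-sum games, Hamad\`ene \cite{Ham} obtained equilibria under conditions that make the FBSDE monotone. Sun and Yong \cite{SY} characterized equilibria for deterministic coefficients, and Wu, Li and Meng \cite{WLM} treated random coefficients in discrete time. In continuous time, controlled volatility makes the Riccati equations a system of quadratic backward equations (BSDEs) with cross terms. Such systems need not be solvable \cite{FdR}. Xing and \v{Z}itkovi\'c \cite{XZ} developed a Markovian theory for them. Recently Wang \cite{Wang} proved existence, and determined when uniqueness holds for all terminal data, for a family of two-dimensional non-Markovian systems arising from a game with drift control. The generators there have constant coefficients. Ours are random, and we must also decide whether the resulting feedback produces a square-integrable state.

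In this paper we answer the question of \cite{ZZ}, for any number $N\ge2$ of players and any horizon, under assumptions (H1)--(H3) below. These require positivity and comparability of the weights, alignment, and a commutation condition that is automatic for one Brownian motion. The answer depends on a number $r$, the dispersion, which measures how far the players' state weights are from being proportional.

\begin{itemize}
\item Every homogeneous game has an equilibrium with a finite moment of some order $q>1+1/N$. If the dispersion is at most $r<1$, one can take $q>1+1/(1+r)$. No regularity of the coefficients is needed (Theorem \ref{Th:exist}).
\item If $r=0$, or if the coefficients are Borel functions of a nondegenerate diffusion, the inhomogeneous game has a unique square-integrable equilibrium (Theorem \ref{Th:unique}).
\item Neither exponent can be increased. Moreover, for every $r>0$, uniqueness can fail among equilibria with bounded states, and a game with a bounded inhomogeneous term can have no equilibrium with any moment of order $q>1$ (Theorem \ref{Th:sharp}).
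\end{itemize}

For instance, if the ratio of two players' state weights stays in $[L_1,L_2]$, the critical exponent is
\[
\frac32+\frac12\sqrt{L_1/L_2}.
\]
An arbitrarily small disagreement between the players can therefore take the equilibrium out of $L^2$.

The main estimate comes from a sign constraint: up to bounded terms, the volatilities of the state and of the $N$ adjoint processes cannot all have the same sign. We exploit it with the geometric mean and with Burkholder's function \cite{Burk}. The gain of integrability is analogous to Serre's compensated integrability \cite{Serre}. Since the FBSDE is linear, weak compactness then solves the nonlinear Riccati system. Our examples adapt the staircase laminates of Faraco \cite{Faraco,AFS} and Tartar's four-point configuration (see \cite{MS}). Solutions that move along segments of a binary tree are also used in \cite{Wang}.

Section 2 describes the game and the assumptions. Section 3 reduces the equilibrium property to one FBSDE. Section 4 proves the existence and uniqueness theorems, and Section 5 constructs the examples.

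\section{Problem setting}

Fix $T>0$, $N\ge2$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\cF_t)$. We write $\E_t=\E[\,\cdot\,|\cF_t]$, and a prime denotes transposition. For $1<q<\infty$, let $\cS^q$ be the space of continuous adapted processes with $\sup_s|X_s|\in L^q$. Let $\cH^q$ be the space of predictable processes with $(\int_0^T|z_s|^2ds)^{1/2}\in L^q$, and put $\cU=\bigcup_{q>1}\cH^q$.

Player $i$ chooses an $\R^l$-valued process $u_i\in\cU$. The scalar state follows
\begin{equation}\label{state}
dX=\Big[AX+\sum_{i=1}^NB_i'u_i+b\Big]ds+\Big[CX+\sum_{i=1}^ND_iu_i+\sigma\Big]'dW,\qquad X_0=x_0.
\end{equation}
Here $A$ is bounded and deterministic, and $b,\sigma\in\cH^2$. The processes $B_i,C,D_i$ are bounded and predictable, with values in $\R^l,\R^d,\R^{d\times l}$. As in \cite{ZZ}, the cost of player $i$ at time $t$ is
\begin{equation}\label{cost}
\begin{split}
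J_i(t,X_t;u)={}&\frac12\E_t\Big[\int_t^T\big(Q_iX^2+u_i'R_iu_i\big)ds+G_iX_T^2\Big]\\
&-\frac{h_i}2(\E_tX_T)^2-(\lambda_iX_t+\mu_i)\E_tX_T.
\end{split}
\end{equation}
The weights $Q_i$ and $R_i=R_i'$ are bounded and predictable, and $G_i,h_i,\lambda_i,\mu_i$ are constants. The game is \emph{homogeneous} if $b$, $\sigma$ and all $\mu_i$ vanish. The following assumptions are in force throughout.

\begin{itemize}
\item[(H1)] $G_i>0$, $h_i\ge0$, $\lambda_i\ge0$, and there are constants $\delta,L>0$ with $R_i\succeq\delta I$ and $0\le Q_i\le LQ_j$ for all $i,j$.
\item[(H2)] $B_i=D_i'\theta$ for all $i$, with one bounded predictable process $\theta$. Unless all $h_i$ and $\lambda_i$ vanish, we also require $(1-\beta)\theta=\beta C$ for a constant $\beta\in[0,1]$.
\item[(H3)] At each $(s,\omega)$ the matrices $S_i=D_iR_i^{-1}D_i'$ commute with one another.
\end{itemize}

For $\beta<1$, (H2) is the alignment condition of \cite{ZZ}. The case $\beta=1$ covers wealth equations, where $C=0$ and $\theta$ is an arbitrary bounded risk premium. Assumption (H3) holds if $d=1$, and also if the players act on orthogonal sources of noise. We need neither $h_i\le G_i$ nor the matrix inequality between $C$ and $D$ imposed in \cite{ZZ}. On the other hand, (H3) is an additional restriction when $d\ge2$, and we do not treat $R_i=0$.

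For $t<T$, small $\epsilon>0$ and a bounded $\cF_t$-measurable vector $e$, add $e\one_{[t,t+\epsilon)}$ to $u_i$ and leave the other controls unchanged. Let $\Delta_i(t,\epsilon,e)$ be the resulting change in (\ref{cost}), where the quadratic integrands are subtracted before $\E_t$ is taken. The perturbation of the state has moments of all orders, so $\Delta_i$ is finite for every $u\in\cU$.

\begin{definition}\label{Def:eq}
A strategy profile $u\in\cU$ is an equilibrium if
\[
\liminf_{n\to\infty}\frac{\Delta_i(t,\epsilon_n,e)}{\epsilon_n}\ge0\quad\mbox{a.s.}
\]
for all $i,t,e$ as above and all sequences $\epsilon_n\downarrow0$.
\end{definition}

\noindent{\bf Remark. }For $u\in\cH^2$ this is the notion of \cite{ZZ}, with the lower limit used in \cite{HJZ2}. Unbounded $e$ are recovered by localization. For $u\notin\cH^2$ the costs may be infinite, but the gain from a deviation is still defined.
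\medskip

To measure the disagreement between the players, put, for $x\in\R^N$,
\[
\bar x=\frac1N\sum_ix_i,\qquad \spr(x)=\Big(\frac{N-1}N\sum_i(x_i-\bar x)^2\Big)^{1/2},\qquad \cK_r=\{x:\spr(x)\le r\bar x\}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{sam}
|x_j-\bar x|\le\spr(x),\qquad j=1,\dots,N.
\end{equation}
Thus for $0\le r<1$ the nonzero elements of the closed convex cone $\cK_r$ have positive coordinates.

\begin{definition}
The game has dispersion at most $r$ if, after each $J_i$ is multiplied by a suitable positive constant, the vectors $(G_1,\dots,G_N)$ and $(Q_1,\dots,Q_N)$ always lie in $\cK_r$.
\end{definition}

This normalization changes neither the equilibria nor the validity of (H1)--(H3), and we always assume it has been made. Dispersion $0$ means that the state weights are proportional. If $N=2$, $G_1/G_2\in[L_1,L_2]$ and $L_1Q_2\le Q_1\le L_2Q_2$ with $L_1>0$, one can take $r=(\sqrt{L_2}-\sqrt{L_1})/(\sqrt{L_2}+\sqrt{L_1})$.

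\section{A necessary and sufficient condition}

Replacing $X_s$ by $X_s\exp\int_s^TA$, we assume from now on that $A=0$. This preserves the assumptions and the dispersion, except that each $\lambda_i$ becomes a nonnegative continuous function of time. We use the standard well-posedness of Lipschitz BSDEs in $\cS^q\times\cH^q$, $1<q<\infty$ \cite{EPQ,BDHPS}.

Given $u\in\cU$, put $v=\sum_iD_iu_i$ and consider
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX&=(\theta'v+b)ds+(CX+v+\sigma)'dW,& X_0&=x_0,\\
dP_0&=k_0'dW,&P_0(T)&=X_T,\\
dP_i&=-(C'k_i+Q_iX)ds+k_i'dW,&P_i(T)&=G_iX_T,\quad 1\le i\le N.
\end{aligned}\right.
\end{equation}
The flow of adjoint processes in \cite{ZZ} is $p_i(s;t)=P_i(s)-h_iP_0(t)-\lambda_i(t)X_t-\mu_i$. For square-integrable controls the next criterion is that of \cite{HJZ2,ZZ}. We include the proof because our class of controls is larger.

\begin{proposition}\label{Prop:char}
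A profile $u\in\cU$ is an equilibrium if and only if, $ds\times d\P$-a.e. and for every $i$,
\[
\Lambda_i:=R_iu_i+D_i'\big[\theta(P_i-h_iP_0-\lambda_iX-\mu_i)+k_i\big]=0.
\]
\end{proposition}

\pf Let $\zeta$ be the perturbation of the state, and put $\pi=h_iP_0+\lambda_iX$. We have $\E_t\zeta_T=\E_t\int_t^{t+\epsilon}B_i'e\,ds$. It\^o's formula for $P_i\zeta$ gives
\begin{align*}
\Delta_i={}&\E_t\int_t^{t+\epsilon}\big[\Lambda_i(s)+(\pi_s-\pi_t)B_i(s)\big]'e\,ds\\
&+\frac12\E_t\Big[\int_t^TQ_i\zeta^2ds+\int_t^{t+\epsilon}e'R_ie\,ds+G_i\zeta_T^2\Big]-\frac{h_i}2(\E_t\zeta_T)^2.
\end{align*}
The contribution of $\pi_s-\pi_t$ is $o(\epsilon)$ a.s., by conditional dominated convergence. The second term lies between $0$ and $c\epsilon|e|^2$, and the third is $O(\epsilon^2)$. This proves sufficiency.

Conversely, for a.e. $t$ the averages $\epsilon^{-1}\int_t^{t+\epsilon}\Lambda_i\,ds$ converge to $\Lambda_i(t)$ in $L^1(\Omega)$, by Lebesgue's theorem for Bochner integrals. Their conditional expectations then converge a.s. along a sequence. At an equilibrium we get $\Lambda_i(t)'e+c|e|^2\ge0$ a.s. for all rational vectors $e$. Hence $\Lambda_i(t)=0$.\hb

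Equilibria therefore correspond bijectively to solutions of (\ref{FB}) with
\begin{equation}\label{close}
v+\sum_{i=1}^NS_i\big[\theta(P_i-h_iP_0-\lambda_iX-\mu_i)+k_i\big]=0.
\end{equation}
If all $h_i$ and $\lambda_i$ vanish, then $P_0$ plays no role. In that case it is omitted below, together with the processes $M_0,U_0,\varphi_0,\psi_0$ derived from it. Moreover, $J_i(0,x_0;\cdot)$ is then convex in $u_i$ with gradient $\Lambda_i$, so the equilibria in $\cH^2$ are exactly the classical open-loop Nash equilibria.

\section{Existence and uniqueness when the coefficients are random}

Write $\cE^z_{t,s}=\exp(\int_t^sz'dW-\frac12\int_t^s|z|^2)$ and $\|z\|_{\BMO}^2=\sup_t\|\E_t\int_t^T|z|^2ds\|_\infty$. We need two facts.
\begin{itemize}
\item[(B1)] If $\|z\|_{\BMO}<\infty$, then $\cE^z_{0,T}$ is a probability density and lies in $L^p$ for some $p>1$. The BMO norms of integrands under the old and the new measure are equivalent. The exponent and all constants depend only on a bound for $\|z\|_{\BMO}$ \cite{Kaz}.
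\item[(B2)] For $1<q<\infty$ we have (see \cite{DT})
\[
\|zX\|_{\cH^q}\le c_q\|z\|_{\BMO}\|X\|_{\cS^q},\qquad
\Big\|\int_0^T|z||k|\,ds\Big\|_{L^q}\le c_q\|z\|_{\BMO}\|k\|_{\cH^q}.
\]
\end{itemize}
The letter $c$ denotes positive constants that depend only on the horizon, the dimensions, the constants in the assumptions and the bounds on the data. Up to the end of Section 4.3 the game is homogeneous.

\subsection{The Riccati system and a priori bounds}

We look for a solution with $v=\nu X$ and $P_j=M_jX$, $0\le j\le N$. By linearity it suffices to take $x_0=1$, so that
\begin{equation}\label{Xnu}
dX=X\big[\theta'\nu\,ds+(C+\nu)'dW\big],\qquad X_0=1.
\end{equation}
Put $\eta=\theta+C$ and $k_j=X[U_j+M_j(C+\nu)]$. By It\^o's formula, the backward equations in (\ref{FB}) are equivalent to
\begin{equation}\label{Ric}
\left\{\begin{aligned}
dM_0&=-\big[\theta'\nu M_0+(C+\nu)'U_0\big]ds+U_0'dW,&M_0(T)&=1,\\
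dM_i&=-\big[(|C|^2+\eta'\nu)M_i+(2C+\nu)'U_i+Q_i\big]ds+U_i'dW,&M_i(T)&=G_i.
\end{aligned}\right.
\end{equation}
For $M_1,\dots,M_N>0$, equation (\ref{close}) becomes $\nu=\hat\nu(s,M,U)$, where
\begin{equation}\label{nuhat}
\hat\nu=-\sum_{j=1}^Nw_j\Big[\eta+\frac{U_j}{M_j}-\frac{h_jM_0+\lambda_j}{M_j}\,\theta\Big],\qquad
w_j=\Big(I+\sum_{i=1}^NM_iS_i\Big)^{-1}M_jS_j.
\end{equation}
By (H3), the $w_j$ are commuting symmetric matrices with $0\preceq w_j\preceq I$. The following notion covers both this system and its truncations.

\begin{definition}
A damped solution is a solution $(M,U)$ of (\ref{Ric}) with $\nu=\chi\hat\nu$, for a predictable process $\chi$ with values in $[0,1]$, such that: $M$ is bounded; $M_1,\dots,M_N$ are bounded below by a positive constant; $\int_0^T|U|^2ds<\infty$ a.s.; and the process $X$ in (\ref{Xnu}) lies in $\cS^p$ for some $p>1$.
\end{definition}

For a damped solution, the local martingale
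\begin{equation}\label{dens}
\cE^{C+\nu-\theta}_{0,t}=X_t\,\cE^{-\theta}_{0,t}\exp\int_0^t\theta'C\,ds
\end{equation}
has an integrable supremum. It defines a measure $\tilde\P\sim\P$ with Brownian motion $\tilde W=W-\int(C+\nu-\theta)ds$. Under $\tilde\P$ we have $dM_j=-f_j\,ds+U_j'd\tilde W$, where
\begin{equation}\label{drivers}
f_0=\theta'\nu M_0+\theta'U_0,\qquad f_i=(|C|^2+\eta'\nu)M_i+\eta'U_i+Q_i.
\end{equation}

\begin{lemma}\label{Lm:apriori}
There is a constant $c$ such that every damped solution satisfies
\[
0\le M_0\le c,\qquad c^{-1}\le M_i\le c\quad(1\le i\le N),\qquad |\nu|+|f|\le c(1+|U|),
\]
and $\|U\|_{\BMO}\le c$ under both $\P$ and $\tilde\P$. If the dispersion is at most $r$, then $(M_1,\dots,M_N)\in\cK_r$.
\end{lemma}

\pf Since $P_j=M_jX\in\cS^p$, we have $P_0(t)=\E_tX_T$ and
\[
P_i(t)=\E_t\Big[\cE^C_{t,T}G_iX_T+\int_t^T\cE^C_{t,s}Q_i(s)X_s\,ds\Big].
\]
As $X>0$, this proves the last assertion and $M_0\ge0$. By (H1) it also gives $M_i\le cM_j$ for $i,j\ge1$.

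By (H2), the stochastic integrals in $(\cE^{-\theta}_{t,T})^{1-\beta}(\cE^C_{t,T})^\beta$ cancel, so this product is at least $c^{-1}$. H\"older's inequality and the martingale property of (\ref{dens}) give
\[
P_0(t)\le c\big(\E_t[\cE^{-\theta}_{t,T}X_T]\big)^{1-\beta}\big(\E_t[\cE^C_{t,T}X_T]\big)^\beta\le cX_t^{1-\beta}P_i(t)^\beta.
\]
Thus $M_0\le cM_i^\beta\le c(1+M_i)$.

Write $M^+=(M_1,\dots,M_N)$, and define $U^+$ likewise. The preceding bounds and (\ref{nuhat}) show that $|M_i\nu|+|f_i|\le c(1+|M^+|+|U^+|)$ for $i\ge1$. Apply It\^o's formula to $e^{as}|M^+_s|^2$ under $\tilde\P$, with $a$ large. Localization is justified because $M$ is bounded, and we obtain
\[
|M_t^+|^2+\tilde\E_t\int_t^T|U^+|^2ds\le c.
\]
In particular $M_0\le c$.

For the lower bound, put $Z_i=U_i/M_i$, $i\ge1$. Then
\[
d\log M_i=-\Big[|C|^2+\eta'\nu+\eta'Z_i+\frac{Q_i}{M_i}+\frac12|Z_i|^2\Big]ds+Z_i'd\tilde W.
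\]
If the last term of (\ref{nuhat}) is present, then $\theta=\beta\eta$, and so $\eta'w_j\theta\ge0$. Since $h_jM_0+\lambda_j\ge0$, it follows that $\eta'\nu\ge-c(1+|Z|)$. The sum over $i$ of the brackets is therefore at least $-c$. Taking $\tilde\E_t$ yields $\sum_{i=1}^N\log M_i(t)\ge-c$. With the upper bounds, this gives $M_i\ge c^{-1}$.

Now $|\nu|+|f|\le c(1+|U|)$, and It\^o's formula for $M_0^2$ bounds the BMO norm of $U_0$ under $\tilde\P$. Finally, (B1) applied under $\tilde\P$ to $z=-(C+\nu-\theta)$ transfers the BMO bounds to $\P$.\hb

\subsection{The gain of integrability}

By (B1), Lemma \ref{Lm:apriori} already bounds some moment of $X_T$ of order greater than one. To obtain an order that does not tend to one as the bounds on the data grow, we use two special functions. The second is Burkholder's \cite{Burk}.

\begin{lemma}\label{Lm:bellman}
Consider either of the following cases:

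(a) $m=N/(N-1)$ and $H(x)=(x_1\cdots x_N)^{1/(N-1)}$ on $O=(0,\infty)^N$;

(b) $m>2$ and $H(x)=(\bar x+\spr(x))^{m-1}(\bar x-(m-1)\spr(x))$ on $O=\{(m-1)\spr(x)<\bar x\}$.

\noindent Then $F=H^{1/m}$ is positive, of class $C^2$ and homogeneous of degree one on $O$. For $x\in O$ and $a\in\R^N$, put $\xi=(x_ia_i)_i$ and
\[
\pi(a)=\frac{DF(x)[\xi]}{F(x)},\qquad\Gamma(a)=-\frac{D^2F(x)[\xi,\xi]}{F(x)}.
\]
Then
\begin{equation}\label{gamma}
\Gamma(a)\ge(m-1)(\pi(a)-\tau)^2\qquad\mbox{whenever }\min_ja_j\le\tau\le\max_ja_j.
\end{equation}
\end{lemma}

\pf In case (b), $H$ is a smooth function of $\bar x$ and $y=\spr(x)$ whose $y$-derivative vanishes at $y=0$. Since $y$ is the Euclidean norm of a linear image of $x$, Taylor expansion in $y$ shows that $H$ is $C^2$.

We claim that $D^2H(x)[\xi,\xi]\le0$ whenever some coordinate $\xi_j$ vanishes. In case (a) this is the concavity of the geometric mean of the other $N-1$ variables. In case (b), let $y>0$ and let $\dot y$ be the derivative of $\spr$ at $x$ along $\xi$. The second derivative of $\spr$ along $\xi$ is $(\spr(\xi)^2-\dot y^2)/y$, and differentiation gives
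\[
D^2H(x)[\xi,\xi]=-m(m-1)(\bar x+y)^{m-3}\Big[(\bar x+y)\big(\spr(\xi)^2-\bar\xi^{\,2}\big)+(m-2)y(\bar\xi+\dot y)^2\Big].
\]
If $\xi_j=0$, then $|\bar\xi|\le\spr(\xi)$ by (\ref{sam}). This proves the claim for $y>0$, and continuity gives it for $y=0$.

Let $\one=(1,\dots,1)$. Homogeneity gives $\pi(a-\tau\one)=\pi(a)-\tau$ and $\Gamma(a-\tau\one)=\Gamma(a)$. Also $D^2H[\xi,\xi]=mH[(m-1)\pi^2-\Gamma]$. The claim, applied to $a-a_j\one$, is therefore (\ref{gamma}) for $\tau=a_j$. The general case follows by convexity in $\tau$.\hb

\begin{proposition}\label{Prop:moment}
There are $q>1+1/N$ and $c$ such that $\E X_T^q\le c$ for every damped solution. If the dispersion is at most $r<1$, one can take $q>1+1/(1+r)$.
\end{proposition}

\pf By Lemma \ref{Lm:apriori}, $\sum_{j=1}^NM_jS_j\preceq\kappa I$ for a constant $\kappa>0$. For the first assertion use case (a) of Lemma \ref{Lm:bellman}. For the second use case (b) with $2<m<1+1/r$, where $1/0=\infty$. In both cases $M^+$ stays in a fixed compact subset of $O$. Put
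\[
\alpha=\Big(1-\frac1m\Big)\Big(1+\frac1\kappa\Big),\qquad \frac12<\gamma<1,\qquad q=\alpha+\gamma,
\]
and
\[
V=X^\alpha F(P_1,\dots,P_N)^\gamma=X^qF(M^+)^\gamma.
\]
In case (a) we have $\alpha>1/N$. In case (b) we choose $m$ large enough that $\alpha>1/(1+r)$. Then $q$ has the required size when $\gamma$ is close to $1$. Since $V$ is comparable to $X^q$, it suffices to show that the drift of $V$ is at most $cV$. Indeed, $e^{-cs}V_s$ is then a positive supermartingale.

The relative volatilities of $X$ and $P_i$ are $a_0=C+\nu$ and $a_i=a_0+U_i/M_i$. From $\nu=\chi\hat\nu$ we obtain
\[
\Big(I-\chi\sum_jw_j\Big)a_0=-\chi\sum_jw_ja_j+O(1),
\]
where $O(1)$ denotes a term bounded by $c$. Since $\sum_jw_j\preceq\frac\kappa{1+\kappa}I$, this gives
\begin{equation}\label{sign}
a_0=-\sum_{j=1}^Ns_ja_j+O(1),\qquad s_j\succeq0,\quad\sum_js_j\preceq\kappa I,
\end{equation}
with commuting symmetric matrices $s_j$. At a given $(s,\omega)$, choose an orthonormal basis of $\R^d$ that diagonalizes all of them. The second-order term in It\^o's formula for $V$ is $V/2$ times the sum, over the $d$ coordinates in this basis, of
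\[
\Psi=-\alpha(1-\alpha)a_0^2+2\alpha\gamma a_0\pi(a)-\gamma(1-\gamma)\pi(a)^2-\gamma\Gamma(a).
\]
Here $a_0\in\R$ and $a=(a_1,\dots,a_N)\in\R^N$ now stand for one coordinate of the volatilities. The quadratic form $\Psi$ has uniformly bounded coefficients.

Suppose first that the $O(1)$ term in (\ref{sign}) is absent. Then $a_0=-\rho\tau$, where $0\le\rho\le\kappa$ and $\tau$ is a convex combination of $a_1,\dots,a_N$. Hence $a_0\tau\le-a_0^2/\kappa$. Young's inequality and (\ref{gamma}) give
\[
2\alpha\gamma a_0(\pi-\tau)\le\frac{\alpha^2a_0^2}{m-1}+\gamma^2\Gamma.
\]
Since $\alpha m/(m-1)=1+1/\kappa$, we conclude that
\[
\Psi\le-\frac{\alpha(2\gamma-1)}\kappa\,a_0^2-\gamma(1-\gamma)(\pi^2+\Gamma)\le-c^{-1}(a_0^2+|a|^2).
\]
The last step uses $|a_j|\le|\pi|+(\Gamma/(m-1))^{1/2}$. Restoring the $O(1)$ term, we get $\Psi\le c-c^{-1}(a_0^2+|a|^2)$.

The relative drifts of $X$ and $P_i$ are $\theta'\nu$ and $-C'a_i-Q_i/M_i$. They contribute at most $cV(1+\sum_{j=0}^N|a_j|)$ to the drift of $V$. The negative quadratic term absorbs the linear part of this bound, which finishes the proof.\hb

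\subsection{Existence of an equilibrium}

\begin{theorem}\label{Th:exist}
Assume (H1)--(H3), and let the game be homogeneous. For every $T$ and $x_0$ there is an equilibrium of the form $u_i=\Theta_iX$, with $\|\Theta_i\|_{\BMO}<\infty$, such that
\[
u\in\cH^q\quad\mbox{and}\quad X\in\cS^q\qquad\mbox{for some }q>1+\frac1N.
\]
If the dispersion is at most $r<1$, this holds for some $q>1+1/(1+r)$. Moreover, the Riccati system (\ref{Ric}) with $\nu=\hat\nu$ has a solution satisfying the bounds of Lemma \ref{Lm:apriori}.
\end{theorem}

\pf {\it Step 1: truncation.} Let $\chi_n(M,U)$ be a Lipschitz function with values in $[0,1]$ and compact support in $\R\times(0,\infty)^N\times\R^{(N+1)d}$. Take it equal to $1$ where $|M|+|U|\le n$ and $\min_{i\ge1}M_i\ge1/n$. With $\nu=\chi_n\hat\nu$, extended by zero, (\ref{Ric}) is a Lipschitz BSDE. Let $(M^n,U^n)$ be its solution.

The process $\nu^n$ is bounded. Each line of (\ref{Ric}) is therefore a scalar linear BSDE with bounded coefficients, a nonnegative source and a positive constant terminal value. Hence $(M^n,U^n)$ is a damped solution. By Proposition \ref{Prop:moment}, a subsequence of $\xi_n=X^n_T$ converges weakly in $L^q$ to some $\xi$.

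{\it Step 2: passage to the limit.} For any $\zeta\in L^q(\cF_T)$, solve the first equation of (\ref{FB}) as a linear BSDE for $(X,v)$ with $X_T=\zeta$, and then solve the other equations. This defines bounded linear maps from $\zeta$ to $X,P_j\in\cS^q$ and $v,k_j\in\cH^q$. Let $\mathcal R\zeta\in\cH^q$ be the left side of (\ref{close}). Then
\[
\mathcal R\xi_n=X^n\Big(I+\sum_{i=1}^NM_i^nS_i\Big)(\chi_n-1)\,\hat\nu(s,M^n,U^n).
\]
By Lemma \ref{Lm:apriori}, for large $n$ this vanishes outside $\{|U^n|>n/2\}$, a set of $ds\times d\P$-measure at most $c/n^2$. The sequence $\mathcal R\xi_n$ is bounded in $\cH^q$, and hence in $L^{q\wedge2}(ds\times d\P)$. It therefore tends to zero in $L^1$. By weak continuity, $\mathcal R\xi=0$.

Let $(X,v,P,k)$ correspond to $\xi$. The conditions
\[
X_0=1,\qquad X\ge0,\qquad 0\le P_0\le cX,\qquad c^{-1}X\le P_i\le cX
\]
define a closed convex set of terminal values, so they pass to the weak limit. By Proposition \ref{Prop:char}, we have an equilibrium in $\cH^q$.

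{\it Step 3: feedback form.} The BMO bound gives $\E\log\xi_n=\E\int_0^T(\theta'\nu^n-\frac12|C+\nu^n|^2)ds\ge-c$. On the positive cone of $L^q$, the functional $\zeta\mapsto\E(\zeta-\log\zeta)$ is convex, and it is lower semicontinuous by Fatou's lemma. It is thus finite at $\xi$, so $\xi>0$ a.s. The right side of (\ref{dens}) is a martingale with positive terminal value, so $X>0$ on $[0,T]$ a.s.

Set $M_j=P_j/X$, $\nu=v/X$ and $U_j=k_j/X-M_j(C+\nu)$. This is a damped solution with $\chi=1$, and Lemma \ref{Lm:apriori} applies to it. The feedback coefficient is
\[
\Theta_i=-R_i^{-1}D_i'\big[\theta(M_i-h_iM_0-\lambda_i)+U_i+M_i(C+\nu)\big].
\]
Multiplication by $x_0$ gives the general initial state.\hb

\subsection{Unique solvability among square-integrable strategies}

We call the game \emph{factor-driven} if $\theta,C,D_i,R_i,Q_i$ are bounded Borel functions of $(s,Y_s)$ that satisfy (H1)--(H3) at every point $(s,y)$. Here $Y$ is a finite-dimensional diffusion
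\[
dY=b^Y(s,Y)\,ds+\sigma^Y(s,Y)\,dW,
\]
where $b^Y,\sigma^Y$ are bounded, Borel and uniformly Lipschitz in $y$, and $\sigma^Y(\sigma^Y)'$ is uniformly positive definite. No Markov structure is required of $b$ and $\sigma$.

\begin{lemma}\label{Lm:slice}
In a factor-driven game, the solution of the Riccati system in Theorem \ref{Th:exist} can be chosen so that, for some $\alpha>0$,
\[
\big\|(1+|U|)\one_{[t_0,t_1]}\big\|_{\BMO}^2\le c(t_1-t_0)^\alpha,\qquad0\le t_0<t_1\le T.
\]
\end{lemma}

\pf Start the factor from $(t,x)$ and solve the $n$-th truncated system. By \cite[Theorem 4.1]{EPQ}, its solution is $g^n(s,Y^{t,x}_s)$ for a Borel function $g^n$ independent of $(t,x)$. We write $g=g^n$ for the moment. Lemma \ref{Lm:apriori} holds uniformly in $n,t,x$. Under the corresponding measure $\tilde\P^{t,x}$ it gives
\begin{equation}\label{mv}
\big|g(t,x)-\tilde\E^{t,x}g(s,Y_s^{t,x})\big|\le c\sqrt{s-t},\qquad\tilde\E^{t,x}|Y^{t,x}_s-x|^2\le c(s-t).
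\end{equation}

Let $\rho=|x-y|>0$ and $s=t+\rho^2$. If $s\ge T$, then $|g(t,x)-g(t,y)|\le c(\rho\wedge\sqrt T)$, since $g(T,\cdot)$ is constant. Suppose $s<T$. By Aronson's Gaussian lower bound \cite{Aronson}, the $\P$-laws of $Y_s^{t,x}$ and $Y_s^{t,y}$ both dominate $c^{-1}$ times the uniform distribution on the ball of radius $\rho$ around $x$. Thus for every Borel set $E$,
\[
\P(Y_s^{t,x}\in E)+\P(Y_s^{t,y}\notin E)\ge c^{-1}.
\]
The relative entropy of $\P$ with respect to either of the two new measures $\tilde\P$ is $\frac12\E\int_t^T|C+\nu-\theta|^2\le c$. Hence $\P(\Omega')\log(1/\tilde\P(\Omega'))\le c+\log2$ for every event $\Omega'$. It follows that
\[
\tilde\P^{t,x}(Y_s^{t,x}\in E)+\tilde\P^{t,y}(Y_s^{t,y}\notin E)\ge\kappa
\]
for a uniform $\kappa\in(0,1)$. These two laws therefore have a coupling $(\xi,\xi')$ in which $\xi\ne\xi'$ with probability at most $1-\kappa$. By (\ref{mv}), $\E|\xi-\xi'|\le c_1\rho$ for a constant $c_1\ge1$.

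For $\epsilon>0$ and $0<\alpha<1$ put
\[
K_\epsilon=\sup_{t,x,y}\frac{|g(t,x)-g(t,y)|}{(|x-y|+\epsilon)^\alpha}<\infty.
\]
The coupling, (\ref{mv}) and H\"older's inequality give $K_\epsilon\le c_1^\alpha(1-\kappa)^{1-\alpha}K_\epsilon+c$. Choose $\alpha$ so small that the coefficient of $K_\epsilon$ is less than $1$, and let $\epsilon\downarrow0$. Using (\ref{mv}) once more, we find
\[
|g^n(t,x)-g^n(s,y)|\le c\big(|x-y|^\alpha+|t-s|^{\alpha/2}\big).
\]

Along a further subsequence, $g^n$ converges locally uniformly to a function $g^\infty$ with the same bound. Passing to the weak limit in $P^n(t)=g^n(t,Y_t)X^n_t$ gives $M_t=g^\infty(t,Y_t)$. For this limit solution and $t\le t_1$, Lemma \ref{Lm:apriori} gives $\tilde\E_t|Y_{t_1}-Y_t|^2\le c(t_1-t)$, and therefore
\[
\tilde\E_t\int_t^{t_1}|U|^2ds\le2\tilde\E_t|M_{t_1}-M_t|^2+2(t_1-t)\tilde\E_t\int_t^{t_1}|f|^2ds\le c(t_1-t)^\alpha.
\]
Now (B1) transfers the estimate to $\P$.\hb

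\begin{theorem}\label{Th:unique}
Assume (H1)--(H3), and suppose that

(i) the game has dispersion $0$, or

(ii) the game is factor-driven.

\noindent Then for all $T$, $x_0$, $\mu_i$ and $b,\sigma\in\cH^2$ there is exactly one equilibrium in $\cH^2$. In case (ii) it is also the only equilibrium in $\cU$.
\end{theorem}

\pf Let $(M,U,\nu)$ be the Riccati solution constructed above, and let $X^*$ be the corresponding homogeneous state with $X^*_0=1$.

(i) Here all $Q_i$ coincide and all $G_i$ coincide, so $(P_i,k_i)=(P_1,k_1)$ for $i\ge1$. The homogeneous solution is square-integrable, because Theorem \ref{Th:exist} gives $q>2$. On an interval $[t_0,t_1]$, consider (\ref{FB}) with the boundary conditions
\begin{equation}\label{local}
X_{t_0}=x,\qquad P_j(t_1)=M_j(t_1)X_{t_1}+\varphi_j,\quad j=0,1,
\end{equation}
where $x\in L^2(\cF_{t_0})$ and $\varphi_j\in L^2(\cF_{t_1})$. The map $u\mapsto\Lambda$ is affine and continuous on the Hilbert space $\cH^2(t_0,t_1)$. For its linear part, It\^o's formula for $P_1X$ gives
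\begin{align*}
\E\int_{t_0}^{t_1}\sum_i\Lambda_i'u_i\,ds={}&\E\big[M_1(t_1)X_{t_1}^2\big]+\E\int_{t_0}^{t_1}\Big[Q_1X^2+\sum_iu_i'R_iu_i\Big]ds\\
&-\E\int_{t_0}^{t_1}\sum_i(h_iP_0+\lambda_iX)B_i'u_i\,ds.
\end{align*}
Since $M_0$ is bounded, $\sup_s\E[X_s^2+P_0(s)^2]\le c\|u\|^2$. The expression above is thus at least $(\delta-c\sqrt{t_1-t_0})\|u\|^2$. By the Lax--Milgram theorem, $\Lambda=0$ has a unique solution whenever $t_1-t_0$ is below a fixed length. This solution is linear and continuous in $(x,\varphi,b,\sigma,\mu)$.

If $\varphi,b,\sigma,\mu$ vanish and $x/X^*_{t_0}$ is bounded, the solution is $x/X^*_{t_0}$ times the homogeneous one. Such $x$ are dense in $L^2(\cF_{t_0})$. For general data it follows that
\[
P_j(t_0)=M_j(t_0)x+\tilde\varphi_j,
\]
with $\tilde\varphi_j\in L^2(\cF_{t_0})$ independent of $x$. This is again a terminal condition of the form (\ref{local}). Take a fine partition of $[0,T]$. Determine the $\varphi_j$ backwards, starting from $\varphi_j=0$ at $T$, and then solve the local problems forwards. This produces a solution on $[0,T]$, and the same induction shows that every square-integrable solution equals it.

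(ii) Introduce the variables
\[
\hat v=v-\nu X,\qquad\varphi_j=P_j-M_jX,\qquad\psi_j=k_j-U_jX-M_j(CX+v+\sigma),\quad0\le j\le N.
\]
By (B2), this change of variables and its inverse preserve the classes $\cS^q$ and $\cH^q$ for $1<q\le2$. Equation (\ref{close}) becomes
\[
\hat v=-\Big(I+\sum_{i=1}^NM_iS_i\Big)^{-1}\sum_{i=1}^NS_i\big[\theta(\varphi_i-h_i\varphi_0-\mu_i)+\psi_i+M_i\sigma\big].
\]
By (\ref{Ric}), the backward equations become
\begin{align*}
d\varphi_0&=-\big[(M_0\theta+U_0)'\hat v+M_0b+U_0'\sigma\big]ds+\psi_0'dW,\\
d\varphi_i&=-\big[C'\psi_i+(M_i\eta+U_i)'\hat v+M_ib+(M_iC+U_i)'\sigma\big]ds+\psi_i'dW,
\end{align*}
with $\varphi(T)=0$. This linear BSDE does not contain $X$. Its coefficients are bounded by $c(1+|U|)$, and by (B2) the time integral of the absolute value of its source lies in $L^2$. By (B2) and Lemma \ref{Lm:slice}, its Picard map is a contraction in $\cS^q\times\cH^q$ on all sufficiently short intervals. It therefore has a unique solution in this space for every $q\in(1,2]$.

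For the same reason, the equation
\[
dX=\big[\theta'(\nu X+\hat v)+b\big]ds+\big[(C+\nu)X+\hat v+\sigma\big]'dW,\qquad X_0=x_0,
\]
has a unique solution in $\cS^q$. Taking $q=2$ gives existence. Letting $q$ range over $(1,2]$ gives uniqueness in $\cU$.\hb

\section{Sharpness of the exponents and failure of uniqueness}

\begin{theorem}\label{Th:sharp}
Let $N\ge2$, $T>0$ and $0<r<1$. There are games satisfying (H1)--(H3), with $d=l=1$, $A=B_i=C=\sigma=0$ and $R_i=1$, that have the following properties for all $h_i,\lambda_i\ge0$ and all $\mu_i$.

(i) For each $q>1+1/N$: a game with $b=0$ and $x_0=1$ that has no equilibrium in $\cH^q$.

(ii) For each $q>1+1/(1+r)$: a game of dispersion at most $r$, with $b=0$ and $x_0=1$, that has no equilibrium in $\cH^q$.

(iii) A game of dispersion at most $r$, with $b=0$ and $x_0=0$, that has infinitely many equilibria in $\cH^2$ with distinct bounded state processes.

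(iv) A game of dispersion at most $r$, with $b$ bounded and $x_0=0$, that has no equilibrium in $\cU$.
\end{theorem}

In these games $\theta=0$ and $S_i=D_i^2$, so (\ref{close}) reads $v+\sum_iS_ik_i=0$. We take $T=4$. For another horizon, one rescales the subintervals below and adjusts $b$ and $Q_i$ so as to keep their time integrals.

\subsection{Games built from chains}

Let $\cK$ be $(0,\infty)^N$ in part (i), and the interior of $\cK_r$ in the other parts. Call a point $(x,p)\in\R\times\R^N$ \emph{terminal} if $x\ne0$ and $p/x\in\cK$. Terminal points form an open set. Call a direction $\zeta=(\zeta_0,\dots,\zeta_N)$ \emph{admissible} if
\begin{equation}\label{adm}
\zeta_0+\sum_{i=1}^NS_i\zeta_i=0\qquad\mbox{for some }S\in[0,\infty)^N.
\end{equation}
This holds if $\zeta_0=0$, and also if two coordinates of $\zeta$ have strictly opposite signs. A \emph{chain} is a sequence $z^0,z^1,\dots$ in $\R^{N+1}$ such that
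\[
z^k=(1-f_k)z^{k+1}+f_k\ell^k,\qquad0<f_k<1,
\]
where $\ell^k$ is terminal and $z^{k+1}-\ell^k$ is admissible. A finite chain must end at a terminal point. For an infinite chain we require $z^k,\ell^k$ to be bounded and $\inf_kf_k>0$.

A chain defines a game as follows. Choose $1=t_0<t_1<\cdots$ with $t_k\uparrow2$, and events $E_k$ of probability $f_k$ determined by $W_{t_{k+1}}-W_{t_k}$. Put $Z=\ell^k$ if $E_k$ is the first of these events to occur. If the chain is finite and none occurs, let $Z$ be its last point. Write $Z=(Z_0,Z_0\xi)$, so that $\xi\in\cK$.

On $[t_k,t_{k+1})$, if no earlier $E_j$ has occurred, let $D_i=\sqrt{S_i}$, where $S$ satisfies (\ref{adm}) for $z^{k+1}-\ell^k$. In all other cases let $D_i=0$. In our examples $S$ and $\xi$ take only finitely many values. We can thus choose $g>0$ with $\xi-g\one\in\cK$, and set
\[
G_i=g,\qquad Q_i(s)=(\xi_i-g)\one_{[3,4]}(s),\qquad b=0.
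\]
The game satisfies (H1)--(H3), and its dispersion is at most $r$ when $\cK\subset\cK_r$.

Define $(X,P_1,\dots,P_N)(t)=\E_tZ$ on $[1,3]$, and keep $X$ constant afterwards. Until it stops, this martingale equals $z^k$ at time $t_k$ and moves on the segment $[z^{k+1},\ell^k]$ during $[t_k,t_{k+1}]$. Hence $dX+\sum_iS_i\,dP_i=0$. Also $P_i(3)=\xi_iX_T=G_iX_T+\int_3^4Q_iX\,ds$. We have therefore solved (\ref{FB})--(\ref{close}) on $[1,4]$.

We also need mixtures. Suppose we have a sequence of finite chains whose initial points all have first coordinate $x_0$, and which together use finitely many values of $S$ and $\xi$. Let $\mathsf n$ be a function of $W_1$ with $\P(\mathsf n=n)$ proportional to $n^{-2}$, and use the $n$-th chain on $\{\mathsf n=n\}$.

\begin{lemma}\label{Lm:mix}
In a mixture, the state of any equilibrium in $\cU$ agrees on $[1,4]\times\{\mathsf n=n\}$ with the state constructed from the $n$-th chain.
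\end{lemma}

\pf Let $(\hat X,\hat P)$ be the difference of the two solutions, multiplied by $\one_{\{\mathsf n=n\}}$, where $\hat P=(\hat P_1,\dots,\hat P_N)$. It is a martingale on $[1,3]$ with $\hat X_1=0$. After the last step of the chain $\hat X$ is constant, so $\hat P=\xi\hat X$ at the end of that step.

Suppose $\hat P(t_{k+1})=\xi^{k+1}\hat X_{t_{k+1}}$ for a bounded random vector $\xi^{k+1}$ with nonnegative entries. On $[t_k,t_{k+1}]$ the process $\hat X+S'\hat P$ is constant, where $S$ is the $\cF_{t_k}$-measurable vector used in this step. With $\vartheta=(1+S'\xi^{k+1})^{-1}$, the martingale property gives
\[
\hat X_{t_{k+1}}=\frac{\vartheta}{\E_{t_k}\vartheta}\hat X_{t_k},\qquad
\hat P(t_k)=\frac{\E_{t_k}[\vartheta\xi^{k+1}]}{\E_{t_k}\vartheta}\hat X_{t_k}.
\]
By backward induction these identities hold at every step. Since $\hat X_{t_0}=0$, we get $\hat X\equiv0$.\hb

\subsection{Proof of Theorem \ref{Th:sharp}}

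{\it Parts (i) and (ii).} Suppose we have admissible directions $\zeta^0,\dots,\zeta^N$ and numbers $c_k>0$ such that, with $\one\in\R^{N+1}$,
\begin{equation}\label{stair}
\one-\zeta^k\mbox{ is terminal},\qquad\sum_{k=0}^Nc_k\zeta^k=\one,\qquad\sum_{k=0}^Nc_k<q.
\end{equation}
For small $\epsilon>0$ and $0\le k\le N$ put
\[
z^0=\one,\qquad z^{k+1}=z^k+\epsilon c_k\zeta^k,\qquad\ell^k=z^k-\zeta^k,\qquad f_k=\frac{\epsilon c_k}{1+\epsilon c_k}.
\]
This is a chain from $\one$ to $(1+\epsilon)\one$. By (\ref{stair}), for small $\epsilon$,
\[
\varrho:=(1+\epsilon)^q\prod_{k=0}^N(1+\epsilon c_k)^{-1}>1.
\]
Joining $n$ dilated copies gives a chain from $\one$ to $(1+\epsilon)^n\one$. Its last point contributes $\varrho^n$ to $\E|X_T|^q$. Dilation does not change $S$ or $\xi$, so we can form the mixture of these chains. By Lemma \ref{Lm:mix}, every equilibrium in $\cU$ satisfies
\[
\E|X_T|^q\ge\sum_n\P(\mathsf n=n)\varrho^n=\infty,
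\]
and so it does not belong to $\cH^q$. It remains to arrange (\ref{stair}).

For (i), let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For small $\kappa>0$ take
\[
\zeta^k=(1-\kappa)\one-e_k,\qquad c_k=\frac1{N-(N+1)\kappa}.
\]
Each $\zeta^k$ has coordinates of both signs, and $\one-\zeta^k$ has positive coordinates. Moreover $\sum_kc_k\zeta^k=\one$, and $\sum_kc_k\to1+1/N$ as $\kappa\downarrow0$.

For (ii), let $e^j\in\R^N$ have $j$-th coordinate $1$ and all other coordinates $-1/(N-1)$. Then $e^j$ has mean zero, $\spr(e^j)=1$ and $\sum_je^j=0$. Choose $r_0\in(0,r)$ and $\tau$ with $1/(1+r_0)<\tau<\min(1,q-1)$. With $\one\in\R^N$ and small $\kappa>0$, take
\begin{align*}
\zeta^0&=\big(0,(1-\kappa)\one\big),&c_0&=\frac{\tau-\kappa}{(1-\kappa)^2},\\
\zeta^j&=\big(1-\kappa,(1-\tau)\one-\tau r_0e^j\big),&c_j&=\frac1{N(1-\kappa)},\qquad1\le j\le N.
\end{align*}
These directions are admissible, since $\zeta^0_0=0$ and $\zeta^j_j=1-\tau(1+r_0)<0<\zeta^j_0$. The points required to be terminal are $(1,\kappa\one)$ and $(\kappa,\tau(\one+r_0e^j))$, and they are so because $r_0<r$. Summation gives the identity in (\ref{stair}), and $\sum_kc_k\to1+\tau<q$ as $\kappa\downarrow0$.

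\medskip
{\it Part (iii).} For real $x,p,y$ write $[x,p,y]=(x,p\one+ye^1)$. This point is terminal exactly when $xp>0$ and $|y|<r|p|$. As a direction, it is admissible if $x=0$ or $|p|<|y|/(N-1)$. Let $a=1/(2N)$, let $f>0$ be small, and put $\rho=1-f$. Define
\[
z^0=[1,a,1],\qquad z^1=[1,-\rho(1-2f)a,\rho^2],\qquad z^2=\rho[-1,-a,1].
\]

The direction $z^0-z^1$ has first coordinate $0$ and tends to $[0,2a,0]$ as $f\downarrow0$. Fix $f$ small and then $K$ large, so that $\ell^0=z^0+K(z^0-z^1)$ is terminal. Then $z^0=(Kz^1+\ell^0)/(1+K)$ is a step of a chain.

Next, $z^1=(1-f)z^2+f\ell^1$ with the terminal point $\ell^1=[(1+\rho^2)/f,\rho a,0]$. The direction $z^2-\ell^1$ has $p=-\rho/N$ and $y=\rho$, so it is admissible.

The linear map $\Phi[x,p,y]=\rho[-x,-p,y]$ sends $z^0$ to $z^2$. It preserves terminal points and both kinds of admissible directions just used. Setting $z^{k+2}=\Phi z^k$ and $\ell^{k+2}=\Phi\ell^k$ therefore gives an infinite chain. Since $\Phi^2=\rho^2I$, only finitely many values of $S$ and $\xi$ occur.

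The first coordinates of $z^2$ and $\ell^1$ have opposite signs. So the open segment between them contains a point $z^*$ with first coordinate $0$, and $z^*,z^2,z^3,\dots$ is again a chain. Extend its solution to $[0,1]$ as a constant. We obtain an equilibrium with $x_0=0$, with $X$ and all $P_i$ bounded, and with $X_T\ne0$ a.s. Its controls $u_i=-D_ik_i$ lie in $\cH^2$. The equilibrium system is linear and homogeneous here, so every real multiple of this solution is also an equilibrium.

\medskip
{\it Part (iv).} For $n\ge1$, multiply the sequence $z^*,z^2,\dots,z^{4n}$ by $\rho^{-2n}$. It starts with first coordinate $0$ and ends at $z^0=[1,a,1]$. Add one more step, which splits $z^0$ with equal probabilities into $[1,a+K,1]$ and the last point $[1,a-K,1]$. For large $K$ the former is terminal. The latter is not, but $[-1,a-K,1]$ is.

On the event that the last point is reached, put $b=-2$ on $[2,3]$ and define $\xi$ from $[-1,a-K,1]$. Put $b=0$ otherwise. The drift moves $X$ from $1$ to $-1$ on this event, so the construction of Section 5.1 still solves the equilibrium system. Lemma \ref{Lm:mix} also remains valid, because $b$ cancels in the difference of two solutions.

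Form the mixture. Given $\mathsf n=n$, the process stops at the first step with a probability independent of $n$, and then $X_T=\rho^{-2n}(1+\rho^2)/f$. Any equilibrium in $\cU$ would thus satisfy $\E|X_T|\ge c^{-1}\sum_nn^{-2}\rho^{-2n}=\infty$, which is impossible.\hb

\noindent{\bf Remark. }In examples (i) and (ii) an equilibrium in $\cU$ does exist, by Theorem \ref{Th:exist}, and it is unique by Lemma \ref{Lm:mix}. When $q\le2$ it gives every player an infinite cost. This is why Definition \ref{Def:eq} is stated on $\cU$.
\medskip

Taking $q=2$ in Theorem \ref{Th:sharp} and comparing with Theorem \ref{Th:unique}, we obtain the exact range of the square-integrable theory.

\begin{corollary}
Let $N\ge2$ and $0\le r<1$. Consider the class of all games that satisfy (H1)--(H3) and have dispersion at most $r$. The following are equivalent:

(i) every game in the class has at least one square-integrable equilibrium;

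(ii) every game in the class has at most one square-integrable equilibrium;

(iii) $r=0$.
\end{corollary}

\end{document}
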